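# The curse of dimensionality for panels with orthant-separable attrition and refreshment samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franguridi and Kosenkova (2024) correct panel attrition in closed form by assuming that the probability of staying, conditional on a lower orthant, is additively separable under a known link. They describe their procedure as immune to the curse of dimensionality. We determine how many observations this model requires. Suppose that each of two waves records $d$ variables with a fixed number $q$ of ordered categories, the link is smooth, and staying probabilities lie in a fixed interval. For large $d$, estimating a single joint probability to a fixed small error takes $(2q-1)^{4d-O(\sqrt d)}$ observations in the worst case, whatever the estimator. The only exception is the reciprocal link, for which $4d$ becomes $2d$. A trimmed closed-form estimator attains both leading exponents. For the logistic link, the order of the correction is also exact: binary variables require $81^de^{-\Theta(\sqrt d)}$ observations. By comparison, the table has $4^d$ cells, and $O(4^d)$ observations suffice under additive nonignorability. We also give upper and lower bounds for probabilities defined by total scores and, in large dimensions, for Lipschitz moments.

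## 1 Introduction

Panel surveys lose respondents, often for reasons related to the answers they would have given. A refreshment sample reveals the marginal distribution of the later wave, but the joint distribution of the waves is identified only under a restriction on attrition (see Deng et al., 2013). Hirano et al. (2001) proposed *additive nonignorability*, under which the probability of staying, given the values of both waves, is a known function of an additive index. Bhattacharya (2008), Hoonhout and Ridder (2019), and Franguridi et al. (2025) developed estimators under this restriction. Franguridi and Kosenkova (2024), henceforth FK, impose the same form on the probability of staying given that both waves lie *below* specified values. We call their restriction *orthant separability*. It makes the joint cumulative distribution function (CDF) an explicit function of observable CDFs. FK argue that their plug-in estimator therefore escapes the curse of dimensionality, and they leave high-dimensional covariates and optimal estimation for future work.

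Each value of the CDF can indeed be estimated with a dimension-free error. We show that this does not extend to moments, for any estimator. With $d$ variables per wave and $q$ categories per variable, let $L=(2q-1)^d$. Adding up the errors of all CDF values shows that $O(L^4)$ observations suffice for any bounded moment. Our main result is that this crude bound is sharp up to a factor $e^{O(\sqrt d)}$. This holds for fixed $q$, under strict overlap, and for every smooth link $G$ except those with $1/G$ affine. For those links the answer is $L^2$, up to the same factor. For the logistic link, which FK use in their simulations and application, the answer is $L^4e^{-\Theta(\sqrt d)}$.

The closest lower bounds that we know of concern selection on observables. Robins and Ritov (1997) showed that uniformly consistent estimation is impossible with continuous covariates and no smoothness. Zeng et al. (2024) showed that, with discrete covariates, the required sample size is the number of covariate cells up to a logarithmic factor. Under orthant separability the requirement is exponentially *larger* than the number of cells. The reason is that a ratio of two comparable multivariate CDFs can oscillate almost as much as an arbitrary bounded function.

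Our construction of such a ratio uses random unions of orthants. This device goes back to Talagrand (1996), and O'Donnell and Wimmer (2007) used it to approximate the majority function with $2^{O(\sqrt d)}$ terms. Our refined upper bound uses a consequence of the switching lemma of Håstad (1986).

Section 2 sets up the model and Section 3 gives the lower bound. Section 4 gives the upper bounds and treats total scores, Lipschitz moments, and additive nonignorability. Section 5 works out an example with twelve binary variables, and Section 6 discusses what remains open.

## 2 Framework and identification

Let $Z_1,Z_2$ take values in $\mathcal X=\{0,\dots,q-1\}^d$, where $q\ge2$. We order $\mathcal X$ componentwise, write $0$ and $\top$ for its least and greatest elements, and put $|x|=\sum_jx_j$. Let $W$ indicate staying in the panel. We observe $n$ independent copies of $(W,Z_1,WZ_2)$ and an independent refreshment sample of $n$ copies of $Z_2$. Define
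$$F(x,y)=\mathbb P(Z_1\le x,Z_2\le y),\qquad A(x,y)=\mathbb P(W=1,Z_1\le x,Z_2\le y),$$
with marginals $F_t,A_t$. Let $p=\mathbb P(W=1)$ and $g_t=A_t/F_t$.

Fix a known link $G:\mathbb R\to(0,\infty)$ of class $C^3$ with $G'>0$. Fix also a compact interval $J\subset(0,1)\cap G(\mathbb R)$ of positive length, however short.

**Assumption 1** (Orthant separability). $A(x,y)=G(k_1(x)+k_2(y))F(x,y)$ for some functions $k_1,k_2$.

**Assumption 2** (Overlap). $\mathbb P(W=1\mid Z_1,Z_2)\in J$ almost surely.

Let $\mathcal P$ be the set of laws satisfying both assumptions. Theorem 1 of FK states that, wherever $F>0$,
$$F=A\,\omega(g_1,g_2,p),\qquad \omega(g_1,g_2,p)=\frac1{G\big(G^{-1}(g_1)+G^{-1}(g_2)-G^{-1}(p)\big)}.\tag{1}$$
For a known function $m:\mathcal X^2\to[0,1]$, the parameter is $\theta=\mathbb E\,m(Z_1,Z_2)$. Its minimax risk is
$$R_n(m)=\inf_{\tilde\theta}\sup_{P\in\mathcal P}\mathbb E_P(\tilde\theta-\theta)^2 .$$
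For $E\subset\mathcal X$, we write $R_n(E)$ for the risk of estimating $\mathbb P(Z_1\in E,Z_2\in E)$, the probability of having a given status in both waves.

Call the link *reciprocal* if $1/G$ is affine on $G^{-1}(J)$, and set
$$\kappa=\begin{cases}2&\text{if $G$ is reciprocal,}\\4&\text{otherwise.}\end{cases}$$
The logistic, probit, and exponential links have $\kappa=4$. For a reciprocal link, the weight in (1) equals
$$1/g_1+1/g_2-1/p,\tag{2}$$
because $g_1,g_2,p$, and $A/F$ all lie in $J$. This is an orthant analog of the linear calibration weights of Deville and Särndal (1992).

Every function $H$ on $\mathcal X$ is the CDF of the signed mass function
$$\partial H(z)=\sum_{e\in\{0,1\}^d,\ e\le z}(-1)^{|e|}H(z-e).$$
Summation by parts gives
$$\int m\,dH=\sum_xm^*(x)H(x),\qquad m^*(x)=\sum_{e\in\{0,1\}^d,\ x+e\in\mathcal X}(-1)^{|e|}m(x+e).$$
The quantity $V(m)=\sum_x|m^*(x)|$ is the discrete Hardy–Krause variation norm, and we abbreviate $V(E)=V(1_E)$.

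Let $s(z)=\#\{j:z_j>0\}$ and $w(x)=2^{\#\{j:\,x_j<q-1\}}$. Both $2^{s}$ and $w$ sum to
$$L=(2q-1)^d,$$
so $\nu=2^{s}/L$ is a probability mass function. The definitions imply
$$|\partial H|\le L\|H\|_\infty\nu,\quad \|\partial H\|_1\le\sum_xw(x)|H(x)|,\quad \Big|\int m\,dH\Big|\le V(m)\|H\|_\infty,\quad V(m)\le L\|m\|_\infty.\tag{3}$$
The third bound is the Koksma–Hlawka inequality (see Aistleitner and Dick, 2015). We use the same notation on $\mathcal X^2$, where $L$ becomes $L^2$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q,G,J$ and may change from line to line.

## 3 Lower bound

Call $I\subset\mathcal X$ an *$M$-generated lower set* if
$$I=\{x:\ x\ge\xi\text{ for no }\xi\in\Xi\}$$
for some set $\Xi\subset\mathcal X$ of at most $M$ points. The first lemma turns any such set with an oscillating boundary into a hard estimation problem.

**Lemma 1.** *There are constants $K\ge4$ and $c>0$, depending only on $G$ and $J$, with the following property. Let $M\ge1$, let $\chi$ be the indicator of an $M$-generated lower set, and let $E\subset\mathcal X$. Put*
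$$T=\Big|\int_Ed\chi\Big|,\qquad\tau=\frac{T}{4KM^2},$$
*and suppose that $T\ge V(E)/M$ and $\tau\ge K$. Then:*

*(a) $R_n(E)\ge c\tau^\kappa/n$ for all $n\ge L^\kappa$.*

*(b) If in addition $E=\{\partial\chi>0\}$, $T\ge L/M$, and $\tau^2\ge L$, then $R_n(E)\ge c\min\{1,\tau^\kappa/n\}$ for all $n$.*

Appendix A contains the proof. It places a small mass $a$ at the origin and all remaining mass outside the lower set. If $S$ is the resulting CDF, then $a/S$ is close to $\chi$. Formula (1) multiplies small changes in the observable distributions by this ratio. The amplification can occur in both waves at once, unless the weight has the additive form (2).

The second lemma shows that $e^{O(\sqrt d)}$ generators produce nearly the greatest possible oscillation.

**Lemma 2.** *For all sufficiently large $d$ there is $M\le e^{C\sqrt d}$ with the following property. Let $m:\mathcal X\to\mathbb R$, and suppose that $m^*$ does not take both signs on any level $\{|x|=k\}$. Then the indicator $\chi$ of some $M$-generated lower set satisfies $|\int m\,d\chi|\ge V(m)/M$.*

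Appendix B contains the proof.

**Theorem 1** (Lower bound). *For fixed $q,G,J$ and all sufficiently large $d$, there is a set $E\subset\mathcal X$ such that, for every $n$,*
$$R_n(E)\ge c\min\Big\{1,\ \frac{(2q-1)^{\kappa d}e^{-C\sqrt d}}{n}\Big\}.$$

*Proof.* For $m(z)=(-1)^{|z|}$ we have $m^*(x)=(-1)^{|x|}w(x)$ and $V(m)=L$. Lemma 2 gives $\chi$ with $\|\partial\chi\|_1\ge L/M$. For large $d$ this exceeds one, so the lower set is not all of $\mathcal X$, and $\partial\chi$ has total mass $\chi(\top)=0$. Hence $E=\{\partial\chi>0\}$ has $T\ge L/(2M)$. Apply Lemma 1(b) with $2M$ in place of $M$. Then $\tau\ge L/(32KM^3)\ge Le^{-C\sqrt d}$, and the conditions $\tau\ge K$ and $\tau^2\ge L$ hold for large $d$. ∎

## 4 Estimation and optimality

Let $\hat A,\hat A_t,\hat F_1$ be the empirical counterparts of $A,A_t,F_1$ in the panel, and let $\hat F_2$ be the empirical CDF of the refreshment sample.

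**Algorithm.**

1. Project $\hat A_t/\hat F_t$ and $\hat A(\top,\top)$ onto $J$ to obtain $\hat g_t$ and $\hat p$. Use any point of $J$ if a denominator vanishes.
2. Set $\hat F=\hat A\,\omega(\hat g_1,\hat g_2,\hat p)$, with expression (2) in place of $\omega$ if the link is reciprocal.
3. Project $\int m\,d\hat F$ onto $[0,1]$ to obtain $\hat\theta$.

This differs from the FK estimator in the trimming and in summing over all of $\mathcal X^2$ rather than over the empirical supports. The refinement for the logistic link rests on the following bound for a ratio of CDFs.

**Lemma 3.** *Let $X$ be a random element of $\mathcal X$, let $|o|\le1$, and let $u(x)=\mathbb E[o(X)\mid X\le x]$, with $u(x)=0$ if $\mathbb P(X\le x)=0$. Put $D(z)=\|\partial(u1_{\{\cdot\ge z\}})\|_1$. Then $\mathbb ED(X)\le CLe^{-c\sqrt d}$.*

**Theorem 2** (Upper bound). *For all $n$, $d$, $P\in\mathcal P$, and $m:\mathcal X^2\to[0,1]$:*

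*(a) $\mathbb E(\hat\theta-\theta)^2\le C\min\{V(m)^2,L^\kappa\}/n$. If $m=1_{E\times E}$, then also $\mathbb E(\hat\theta-\theta)^2\le CV(E)^\kappa/n$. Here $C$ depends only on $G$ and $J$.*

*(b) If $G$ is logistic, then $\mathbb E(\hat\theta-\theta)^2\le CL^4e^{-c\sqrt d}/n$.*

Appendices C and D contain the proofs.

Let $n^*(\delta)$ be the least $n$ with $\sup_mR_n(m)\le\delta^2$. For $\delta$ below a constant and $d$ large, Theorems 1 and 2 give the following values of $\delta^2n^*(\delta)$.

| Link | $q$ categories | Binary variables |
|---|---|---|
| Logistic | $(2q-1)^{4d}e^{-\Theta(\sqrt d)}$ | $81^de^{-\Theta(\sqrt d)}$ |
| Any nonreciprocal link | $(2q-1)^{4d}e^{-O(\sqrt d)}$ | $81^de^{-O(\sqrt d)}$ |
| Reciprocal | $(2q-1)^{2d}e^{-O(\sqrt d)}$ | $9^de^{-O(\sqrt d)}$ |

Theorem 2(a) also shows what survives of the immunity claim. If $m$ involves only $j$ coordinates, then $V(m)\le(2q-1)^j$, so the risk bound does not grow with $d$. The situation is different for a status defined by a total score, such as a count of symptoms or deprivations. For these events the variation bound is nearly sharp, one event at a time.

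**Theorem 3** (Total scores). *Let $q=2$. There is $C$ such that the following holds. If membership in $E$ depends only on $|z|$ and $V(E)\ge e^{C\sqrt d}$, then for all $n\ge3^{\kappa d}$,*
$$V(E)^\kappa e^{-C\sqrt d}\le nR_n(E)\le CV(E)^\kappa .$$

*Proof.* Since $V(E)\le3^d$, taking $C$ large ensures that $d$ is large enough for Lemma 2. The function $(1_E)^*$ is constant on levels, so that lemma gives $T\ge V(E)/M$. Then $\tau\ge V(E)/(4KM^3)$, which is at least $K$ if $C$ is large. Apply Lemma 1(a) and Theorem 2(a). ∎

**Example 1** (Score cutoffs). Let $q=2$ and $E=\{|z|\le t\}$ with $0\le t<d$. Then $(1_E)^*(x)$ vanishes for $|x|>t$, and
$$(1_E)^*(x)=(-1)^{t-i}\binom{d-i-1}{t-i}\quad\text{for }|x|=i\le t.\tag{4}$$
Therefore $V(E)=\binom dt\sum_{i\le t}\binom ti\frac{d-t}{d-i}$, which lies between $(1-t/d)2^t\binom dt$ and $2^t\binom dt$. For $t=\lfloor d/2\rfloor$, large $d$, and $n\ge3^{\kappa d}$, the quantity $nR_n(E)$ is $64^de^{-O(\sqrt d)}$ for nonreciprocal links and $8^de^{-O(\sqrt d)}$ for reciprocal links.

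The constants in Lemma 1 do not depend on $q$, so the lemma also applies to the Lipschitz moments considered by FK. Define $\mathcal P$ and $R_n(m)$ as before, with $[0,1]^d$ in place of $\mathcal X$. Let $R_n^{\rm Lip}$ be the supremum of $R_n(m)$ over functions $m:[0,1]^{2d}\to[0,1]$ that are 1-Lipschitz in the $\ell_1$ norm.

**Theorem 4** (Lipschitz moments). *Let $d\ge43$ and $r=\lceil\sqrt d\rceil$. With constants depending on $d,G,J$, for all $n$,*
$$c\,n^{-2/(\kappa(d-3r))}\le R_n^{\rm Lip}\le C\,n^{-2/(\kappa d+2)}.$$

Appendix E contains the proof. Accuracy $\delta$ for one Lipschitz moment thus costs $\delta^{-\kappa d+O(\sqrt d)}$ observations in the worst case as $\delta\to0$. This concerns uniform performance: the least favorable moment and distribution may vary with $n$.

Finally, we compare orthant separability with the assumption that it was designed to replace.

**Proposition 1** (Additive nonignorability). *Replace $\mathcal P$ by the laws on $\{0,1\}\times\mathcal X^2$ with $\mathbb P(W=1\mid Z_1=x,Z_2=y)=G(k_1(x)+k_2(y))$, where the right side lies in $J$ for all $(x,y)$. Then $\sup_mR_n(m)\le Cq^d/\sqrt n$.*

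Appendix F contains the proof. Under the assumption of Hirano et al. (2001), $O(q^{2d})$ observations therefore suffice for any fixed accuracy. Since $q<2q-1$, orthant separability requires exponentially more in the worst case, even with the reciprocal link.

## 5 Numerical illustration

The theorems leave constants unspecified, so we give a direct calculation in moderate dimension. Let $q=2$, $d=12$, $p=1/2$, and $J=[0.1,0.9]$, with the logistic link. Given $W$, the two waves are independent and identically distributed with the following probabilities.

| Response pattern | Stayers | Dropouts |
|---|---|---|
| All zeros | $1/498$ | $2/498$ |
| Each of the 495 patterns with four ones | $1/498$ | $1/498$ |
| All ones | $2/498$ | $1/498$ |

All staying probabilities lie in $[0.2,0.8]$. Assumption 1 holds because $F=A\,(1+u(x)u(y))$, where $u(\top)=1$ and
$$u(x)=1+\Big(1+\binom{|x|}4\Big)^{-1}\quad\text{for }x\ne\top.$$

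Take $E=\{|z|\le7\}$ and $\theta=\mathbb P(Z_1\in E,Z_2\in E)$, and put $\psi(z)=\sum_{x\ge z}(1_E)^*(x)u(x)$. By the delta method, or decomposition (D.2), the influence function of $\hat\theta$ for a stayer is
$$\psi(Z_1)\psi(Z_2)+1_E(Z_1)1_E(Z_2)$$
plus terms that each involve only one wave. The waves are independent among stayers, so the interaction component of this function has conditional variance
$$\operatorname{Var}(\psi)^2+2\operatorname{Cov}(\psi,1_E)^2+\operatorname{Var}(1_E)^2,$$
with moments taken among stayers. The asymptotic variance of $\hat\theta$ is therefore at least $\operatorname{Var}(\psi)^2/2$.

Formula (4) gives
$$\psi(0)=1+9274-\tfrac{17325}2+\tfrac{11880}6-\tfrac{4620}{16}+\tfrac{792}{36}=2325.75,$$
$$\psi(z)=1-\tfrac{35}2+\tfrac{120}6-\tfrac{140}{16}+\tfrac{56}{36}\approx-3.69\quad\text{for }|z|=4.$$
Hence $\operatorname{Var}(\psi)\ge495\cdot2329^2/498^2>10^4$, and the asymptotic variance of $\sqrt n(\hat\theta-\theta)$ exceeds $5\times10^7$. Without attrition, the sample proportion has asymptotic variance at most $1/4$.

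By continuity, the same bound holds after mixing both columns of the table with a small multiple of the uniform distribution. The support is then full, and $\hat\theta$ equals the original FK estimator with probability tending to one.

## 6 Conclusion

Under orthant separability and overlap, the closed-form estimator has the best possible leading exponent of sample complexity for categorical data. That exponent is far larger than the number of cells would suggest. It is halved by the reciprocal link and by no other smooth link, although changing the link also changes the identifying assumption.

Our bounds are worst-case, and particular distributions can be much easier. We have not determined the constant in the $\sqrt d$ term for the logistic link, or whether that term is necessary for general links. It would also be useful to find conditions on the dependence among variables under which total scores can be handled with polynomially many observations.

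## References

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 167:143–171.

Bhattacharya, D. (2008). Inference in panel data models under attrition caused by unobservables. *Journal of Econometrics*, 144:430–446.

Deng, Y., Hillygus, D. S., Reiter, J. P., Si, Y., and Zheng, S. (2013). Handling attrition in longitudinal studies: The case for refreshment samples. *Statistical Science*, 28:238–256.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382.

Franguridi, G., Hahn, J., Hoonhout, P., Kapteyn, A., and Ridder, G. (2025). Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Franguridi, G. and Kosenkova, L. (2024). Closed-form estimation and inference for panels with attrition and refreshment samples. arXiv:2410.11263, revised 2026.

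Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *Proceedings of STOC*, 6–20.

Hirano, K., Imbens, G. W., Ridder, G., and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69:1645–1659.

Hoonhout, P. and Ridder, G. (2019). Nonignorable attrition in multi-period panels with refreshment samples. *Journal of Business and Economic Statistics*, 37:377–390.

Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences*, 50:543–550.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: Examples and counterexamples. *Automata, Languages and Programming (ICALP)*. Springer.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

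Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16:243–258.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Appendices

## A Proof of Lemma 1

In this proof, $c$ and $C$ depend only on $G$ and $J$. They do not depend on $K$, which is chosen large in terms of them.

**Step 1** (A ratio of CDFs that approximates $\chi$).

Let $I$ be the lower set and $\Xi$ its set of generators. Since $T>1$, the function $\chi$ is not constant, so $0\in I$ and $\top\notin I$. Thus $\partial\chi$ has total mass zero, and $E$ is neither empty nor all of $\mathcal X$.

Put $a=1/(4KM^2)\le1/16$. Then $\tau=aT$ and $1/a\le T\le L$. Define the probability mass function
$$\sigma=a\delta_0+\frac14\Big(\operatorname{Unif}(\Xi)+\frac{|\partial\chi|}{\|\partial\chi\|_1}1_{I^c}+\nu1_{I^c}\Big)+a'\delta_\top,$$
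where $a'\ge3/16$ is the remaining mass. Let $S$ be its CDF and $\varphi=a/S$. We have $S=a$ on $I$ and $S\ge1/(4M)$ off $I$. Hence
$$\varphi=1\text{ on }I,\qquad0<\varphi\le1/(KM)\text{ off }I.$$

If a function $H$ is constant on $I$, then
$$|\partial H|\le4L\|H\|_\infty\,\sigma.\tag{A.1}$$
Indeed, $\partial H$ vanishes on $I\setminus\{0\}$. At $0$ the bound follows from $aL\ge1$, and off $I$ it follows from (3) and $\nu\le4\sigma$.

Call $H$ *tame* if $|\partial H|\le C\sigma$. In that case $|\int_EdH|\le C$. Let $\iota(x)=1\{x\ne\top\}$, so that $\partial\iota=\delta_0-\delta_\top$ and $1-\iota$ is the CDF of $\delta_\top$. The functions $S$, $1-\iota$, $a\iota$, and the constant $a$ are tame.

Call $U$ *rough* if
$$U=\gamma a\chi+H+e,$$
where $c\le|\gamma|\le C$, $H$ is tame, $e=0$ on $I$, and $|e|\le Ca/(KM)$. For example, $a\varphi$ is rough. By (3), $V(E)\le MT$, and $\tau\ge K$,
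$$\Big|\int_EdU-\gamma a\int_Ed\chi\Big|\le C+\frac{CaV(E)}{KM}\le\frac{C\tau}K.$$
For large $K$, every rough function therefore satisfies
$$c\tau\le\Big|\int_EdU\Big|\le C\tau.\tag{A.2}$$

Set $N=L$ for part (a) and $N=\tau$ for part (b). Every rough function also satisfies
$$|\partial U|\le CN\sigma.\tag{A.3}$$
In part (a), this follows from (A.1). In part (b), $\|\partial\chi\|_1=2T$, so $a|\partial\chi|\le a\delta_0+8\tau\sigma$. Moreover, (A.1) and $L\le MT$ give $|\partial e|\le C\tau\sigma$.

Finally, define
$$H^\pm=S\pm a\iota/2,\qquad U^\pm=H^\pm\varphi\iota=a\iota\pm a\varphi\iota/2 .$$
The functions $H^\pm$ are CDFs with $\partial H^\pm\ge\sigma/2$. The functions $U^\pm$ are rough, because $a\varphi\iota=a\varphi-a^2(1-\iota)$.

**Step 2** (Nearly indistinguishable laws).

For a small constant $c_1$ and $0\le\varepsilon\le c_1N^{-\kappa/2}$, we construct pairs $(A^\varepsilon,F^\varepsilon)$ with $F^\varepsilon(\top,\top)=1$ and three properties.

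- **(P1)** $\partial F^0\ge0$ and $\partial A^0=\pi\,\partial F^0$, where $\pi$ stays at distance at least $c$ from the complement of $J$. Moreover,
$$|\partial A^\varepsilon-\partial A^0|+|\partial F^\varepsilon-\partial F^0|\le C\varepsilon N^{\kappa/2}\,\partial F^0 .$$
For small $c_1$, the pair therefore defines a law satisfying Assumption 2.
- **(P2)** This law satisfies Assumption 1. The distribution of only one of the two samples depends on $\varepsilon$, and its chi-square divergence from the distribution at $\varepsilon=0$ is at most $\varepsilon^2$ per observation.
- **(P3)** $|\int_{E\times E}d(F^\varepsilon-F^0)|\ge c\varepsilon\tau^{\kappa/2}$.

The law of a panel observation is determined by $(A,F_1)$, and that of a refreshment observation by $F_2$.

The construction depends on the positive $C^2$ function $h(g)=G'(G^{-1}(g))/g$ on $J$. Since $(1/G)'=-h(G)/G$, the link is reciprocal exactly when $h(g)$ is proportional to $g$. The following three cases are thus exhaustive.

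*Case 1: $G$ is reciprocal.* Choose $x_0$ with $1_E(x_0)\ne1_E(\top)$, and let $p$ be the midpoint of $J$. Set
$$F^0=\tfrac121\{x\ge x_0\}H^+(y)+\tfrac121\{x=\top\}H^-(y),\qquad A^\varepsilon=pF^0,\qquad F^\varepsilon=F^0\big(1+\varepsilon\varphi(y)\iota(y)\big).$$
Then
$$F^\varepsilon-F^0=\tfrac\varepsilon2\big[1\{x\ge x_0\}U^+(y)+1\{x=\top\}U^-(y)\big].$$
Property (P1) follows from (A.3). Property (P3) follows from (A.2), since exactly one of $x_0$ and $\top$ lies in $E$.

The ratio $A^\varepsilon/F^\varepsilon$ depends only on $y$, so Assumption 1 holds. The panel law does not change, and $F_2^\varepsilon=S+\varepsilon a\iota$. Since $|\partial(a\iota)|\le\sigma$, the chi-square divergence is at most $\varepsilon^2$. This proves (P2).

*Case 2: $h$ is not affine on $J$.* There are $p_0,p_1$ in the interior of $J$ such that
$$r(g)=h(g)-h(p_1)-h'(p_1)(g-p_1)$$
satisfies $r(p_0)\ne0$. Let $g(x)=p_1+(p_0-p_1)\varphi(x)$ and $p=g(\top)$. Set
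$$F^0=\tfrac12S(x)H^+(y)+\tfrac121\{x=\top\}H^-(y),\qquad A^\varepsilon=g(x)F^0.$$
Since $\partial(gS)=p_1\sigma+(p_0-p_1)a\delta_0$ and $\sigma(0)=a$, the ratio $\partial A^0/\partial F^0$ lies between $p_0$ and $p_1$. Also $\partial F^0\ge\sigma\otimes\sigma/4$.

For small $t\ge0$, let $\Psi(g,t)=g\,\omega(g,p/(1+t),p)$, and define
$$F^\varepsilon=F^0\,\Psi\big(g(x),\varepsilon\varphi(y)\iota(y)\big).$$
Assumption 1 holds by the form of $\omega$. Direct calculation gives
$$\Psi(g,0)=1,\qquad\Psi(p,t)=1+t,\qquad\frac{\partial\Psi}{\partial t}(g,0)=\frac{h(g)}{h(p)}.$$
The first two identities show that $F_1^\varepsilon=F_1^0$ and $F_2^\varepsilon=S+\varepsilon a\iota$, which gives (P2) as in Case 1. The third gives the Taylor expansion
$$F^\varepsilon-F^0=\tfrac\varepsilon2\big[U(x)U^+(y)+1\{x=\top\}U^-(y)\big]+\rho,\qquad U=\frac{S\,h(g)}{h(p)},\quad\|\rho\|_\infty\le C\varepsilon^2.$$

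The function $U$ is rough. To see this, write
$$S\,h(g)=h(p_1)S+h'(p_1)(p_0-p_1)a+S\,r(g).$$
The first two terms are tame. The last equals $a\,r(p_0)$ on $I$, and off $I$ its absolute value is at most $CS\varphi^2=Ca\varphi\le Ca/(KM)$.

The remainder $\rho$ is constant on $I$ in each argument separately. Applying (A.1) twice gives $|\partial\rho|\le C\varepsilon^2L^2\,\sigma\otimes\sigma$. In both parts of the lemma we have $L/N\le\tau\le N$, so
$$\varepsilon^2L^2\le c_1\varepsilon\tau^2\le c_1\varepsilon N^2.$$
Property (P1) now follows from (A.3). By (A.2), the change in the parameter is at least $\varepsilon(c\tau^2-C\tau-Cc_1\tau^2)$ in absolute value. This gives (P3) for large $K$ and small $c_1$.

*Case 3: $h(g)=\alpha+\beta g$ on $J$, with $\alpha\ne0$.* This case includes the logistic and exponential links. Here $(1/G)'=-\alpha/G-\beta$, so
$$1/G(k)=b+b'e^{-\alpha k}\quad\text{on }G^{-1}(J)$$
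for constants $b$ and $b'\ne0$. Let $p$ be the midpoint of $J$, and let $\lambda=1/p-b\ne0$. For a small constant $t>0$, put $u=1+t(\varphi-a)$, so that $u>0$ and $u(\top)=1$. Set
$$A^\varepsilon=p\big[S(x)S(y)+\varepsilon a^2\iota(x)\iota(y)\big],\qquad F^\varepsilon=A^\varepsilon\big(b+\lambda u(x)u(y)\big).$$
The mass function $\partial(Su)=(1-ta)\sigma+ta\delta_0$ lies between $(1-t)\sigma$ and $(1+t)\sigma$. Therefore $\partial F^0/\partial A^0=1/p+O(t)$. We fix $t$ so that the first part of (P1) holds. Then $\partial F^0\ge\partial A^0=p\,\sigma\otimes\sigma$.

Next, $|\partial A^\varepsilon-\partial A^0|\le\varepsilon\,\partial A^0$, and
$$F^\varepsilon-F^0=p\varepsilon\big[b\,(a\iota)\otimes(a\iota)+\lambda\,U\otimes U\big],\qquad U=au\iota=(1-ta)a\iota+ta\varphi\iota.$$
Since $U$ is rough and $a\iota$ is tame, (A.3) and (A.2) give (P1) and (P3) for large $K$.

By Assumption 2, $A^\varepsilon/F^\varepsilon\in J$. Hence
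$$G^{-1}(A^\varepsilon/F^\varepsilon)=G^{-1}(p)-\alpha^{-1}\big(\log u(x)+\log u(y)\big),$$
and Assumption 1 holds. No marginal of $A^\varepsilon$ or $F^\varepsilon$ depends on $\varepsilon$. Among observable probabilities, only the stayers' cell probabilities change, each by a relative amount of at most $\varepsilon$. This proves (P2).

**Step 3** (The two-point bound).

Take $\varepsilon=c_1\min\{n^{-1/2},N^{-\kappa/2}\}$ with $c_1\le1$. By (P2), the Kullback–Leibler divergence between the two laws of the full data is at most $n\varepsilon^2\le1$. Their total variation distance is then at most $1/\sqrt2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) says that, if two laws have total variation distance $v$ and parameters $\Delta$ apart, every estimator has mean squared error at least $\Delta^2(1-v)/8$ under one of them. By (P3),
$$R_n(E)\ge c\,\tau^\kappa\min\{1/n,N^{-\kappa}\}.$$
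This is (a) for $N=L$ and (b) for $N=\tau$. ∎

## B Proof of Lemma 2

Write $V=V(m)$, which we may assume is positive. Let $N=(q-1)d$ and $\eta=1/\sqrt d$. The function $Q(x)=e^{-\eta(N-|x|)}$ is the CDF of a product distribution on $\mathcal X$. Draw a Poisson($\lambda$) number of independent generators from this distribution, and let $\chi_\lambda$ indicate the resulting lower set. Then $\mathbb E\chi_\lambda(x)=e^{-\lambda Q(x)}$.

Put $b_k=\sum_{|x|=N-k}m^*(x)$. The sign condition gives $\sum_k|b_k|=V$, and
$$f(\lambda):=\mathbb E\int m\,d\chi_\lambda=\sum_{k=0}^Nb_k\exp(-\lambda e^{-\eta k}).$$
For real $t$,
$$\int_0^\infty\lambda^{it}f(\lambda)\,d\lambda=\Gamma(1+it)\sum_{k=0}^Nb_ke^{\eta k}e^{it\eta k}.$$
The maximum modulus of a trigonometric polynomial is at least the modulus of each coefficient. So the sum on the right has modulus at least $V/(N+1)$ for some $|t|\le\pi/\eta$. Also $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. Hence
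$$\int_0^\infty|f(\lambda)|\,d\lambda\ge\delta V,\qquad\delta=\frac{e^{-\pi^2\sqrt d/2}}{N+1}.$$

Let $B=e^{2\eta N}=e^{2(q-1)\sqrt d}$. Since $|f(\lambda)|\le Ve^{-\lambda/\sqrt B}$, the integral over $(B,\infty)$ is at most $V\sqrt Be^{-\sqrt B}$. For large $d$ this is below $\delta V/2$. Thus $|f(\lambda)|\ge\delta V/(2B)$ for some $\lambda\le B$.

Set $M=4B^2/\delta\le e^{C\sqrt d}$. By Markov's inequality, more than $M$ generators are drawn with probability at most $\delta/(4B)$. Since $|\int m\,d\chi_\lambda|\le V$ always, some realization with at most $M$ generators satisfies
$$\Big|\int m\,d\chi_\lambda\Big|\ge\frac{\delta V}{4B}\ge\frac VM.\qquad∎$$

## C Proof of Lemma 3

We use the following consequence of the switching lemma (Mansour, 1995; O'Donnell, 2014, Section 4.4). Suppose $f:\{0,1\}^s\to\{0,1\}$ is a disjunction of conjunctions, each with at most $\ell$ literals. Then, for $0<\epsilon\le1/2$, its squared Fourier coefficients of degree above $C\ell\log(1/\epsilon)$ sum to at most $\epsilon$. In particular, with absolute constants,
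$$\Big|\sum_e(-1)^{|e|}f(e)\Big|\le C2^se^{-cs/\ell}.\tag{C.1}$$

**Step 1** (Lower sets).

We claim that the indicator $\chi$ of any $M$-generated lower set, $M\ge1$, satisfies
$$\|\partial\chi\|_1\le CMLe^{-c\sqrt d}.\tag{C.2}$$
Let $\ell=\lceil\sqrt d\rceil$, and obtain $\chi'$ by deleting the generators with more than $\ell$ nonzero coordinates. Under the distribution $w/L$, the coordinates are independent and each equals zero with probability $2/(2q-1)$. By (3) and a union bound,
$$\|\partial(\chi-\chi')\|_1\le ML\Big(1-\frac2{2q-1}\Big)^\ell.$$
For fixed $z$, the function $e\mapsto1-\chi'(z-e)$ of $s(z)$ binary variables has the form required in (C.1). Therefore
$$\|\partial\chi'\|_1\le C\sum_z2^{s(z)}e^{-cs(z)/\ell}=C\big(1+2(q-1)e^{-c/\ell}\big)^d\le CLe^{-c'\sqrt d}.$$
This proves (C.2).

**Step 2** (Rejection sampling).

Let $H$ be the CDF of $X$, and let $X_1,X_2,\dots$ be independent copies of $X$. Let $\chi_i$ indicate the lower set generated by $X_1,\dots,X_i$, with $\chi_0=1$. The difference $\chi_{i-1}(x)-\chi_i(x)$ indicates that $X_i$ is the first draw below $x$. So $\mathbb E[o(X_i)(\chi_{i-1}-\chi_i)]=(1-H)^{i-1}Hu$, and for every integer $M\ge1$,
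$$u=\sum_{i=1}^M\mathbb E\big[o(X_i)(\chi_{i-1}-\chi_i)\big]+u(1-H)^M.$$

Multiplying a CDF by $1_{\{\cdot\ge z\}}$ replaces its signed measure by the image under $x\mapsto x\vee z$. This does not increase total variation. By (C.2), the sum therefore contributes at most $CM^2Le^{-c\sqrt d}$ to $D(z)$. By (3), the last term contributes to $\mathbb ED(X)$ at most
$$\sum_xw(x)H(x)(1-H(x))^M\le L/M.$$
Taking $M=\lceil e^{c\sqrt d/3}\rceil$ proves the lemma. ∎

## D Proof of Theorem 2

Here $\|\cdot\|_{L^k}$ denotes a moment norm. The final projection onto $[0,1]$ can only reduce the error, so it suffices to bound $\int m\,d(\hat F-F)$. At points with $A=0$, both $F$ and $\hat F$ vanish almost surely, and we take all terms multiplied by $A$ or $\hat A$ to be zero there.

**Step 1** (Pointwise errors).

The mean of $n$ Bernoulli($\mu$) variables has fourth central moment at most $3\mu^2/n^2+\mu/n^3$. Considering separately $\hat F_t\ge F_t/2$ and $\hat F_t<F_t/2$ gives
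$$|\hat g_t-g_t|\le2\big(|\hat A_t-A_t|+|\hat F_t-F_t|\big)/F_t.$$
Consequently,
$$\|\hat g_t-g_t\|_{L^4}\le C\min\{1,(nF_t)^{-1/2}\},\qquad\|\hat p-p\|_{L^4}\le Cn^{-1/2}.\tag{D.1}$$
The weight function is bounded and Lipschitz on $J^3$, and $A\le F_t$. Hence $\|\hat F(x,y)-F(x,y)\|_{L^2}\le C/\sqrt n$ at every point.

Summation by parts bounds the root mean squared error by $CV(m)/\sqrt n$. Since $V(m)\le L^2$ and $V(1_{E\times E})=V(E)^2$, this proves (a) when $\kappa=4$.

**Step 2** (The reciprocal link).

Let $m_x(y)=(m(\cdot,y))^*(x)$. Then
$$\int m\,d(\hat A/\hat g_1)=\sum_x\frac{\hat\mu_x}{\hat g_1(x)},\qquad\hat\mu_x=\frac1n\sum_{i=1}^nW_i1\{Z_{1i}\le x\}m_x(Z_{2i}).$$
The average $\hat\mu_x$ has standard deviation at most $\|m_x\|_\infty/\sqrt n$, and $|\mathbb E\hat\mu_x|\le\|m_x\|_\infty F_1(x)$. By (D.1), each summand differs from its population value by at most $C\|m_x\|_\infty/\sqrt n$ in $L^2$ norm.

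The sum $\sum_x\|m_x\|_\infty$ is at most $L$, and it is at most $V(E)$ if $m=1_{E\times E}$. The term $1/\hat g_2$ in (2) is treated symmetrically, and the term $1/\hat p$ contributes $O(n^{-1/2})$. Since $V(E)\ge1$ for nonempty $E$, this proves (a) when $\kappa=2$. None of these constants depends on $q$.

**Step 3** (The logistic link).

Now $\omega=1+u(x)v(y)$, where
$$u=\frac{1-g_1}{g_1},\qquad v=\frac{1-g_2}{g_2}\cdot\frac p{1-p}.$$
We set $u$ and $v$ to zero where they are undefined. Their estimates $\hat u,\hat v$ are bounded and satisfy the first bound in (D.1). We have
$$\hat F-F=(\hat A-A)(1+uv)+Av(\hat u-u)+Au(\hat v-v)+\rho,\tag{D.2}$$
$$\rho=(\hat A-A)(\hat u\hat v-uv)+A(\hat u-u)(\hat v-v).$$

At every point, $\|\rho\|_{L^2}\le C/n$. For the second term of $\rho$, this follows from (D.1) and $A\le\sqrt{F_1F_2}$. For the first, use $\|\hat A-A\|_{L^2}\le1/n$ if $A\le1/n$. Otherwise use $\|\hat A-A\|_{L^4}\le C\sqrt{A/n}$ and $\|\hat u\hat v-uv\|_{L^4}\le C/\sqrt{nA}$. Thus $\rho$ contributes at most $CL^2/n$ to the root mean squared error.

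For fixed $x$ with $F_1(x)>0$, the function $Av=(F-A)/u(x)$ is the CDF in $y$ of a nonnegative measure of mass $A_1(x)$. Hence
$$\Big|\int m\,d\big(Av(\hat u-u)\big)\Big|\le\sum_x\|m_x\|_\infty A_1(x)\,|\hat u(x)-u(x)|,$$
which has $L^2$ norm at most $CL/\sqrt n$. The same argument applies to $Au(\hat v-v)$. The term $\hat A-A$ contributes at most $1/\sqrt n$.

The remaining term, $\int m\,d((\hat A-A)uv)$, is the centered sample mean of $W\psi(Z_1,Z_2)$, where
$$\psi(z_1,z_2)=\int m\,d\big(u1_{\{\cdot\ge z_1\}}\otimes v1_{\{\cdot\ge z_2\}}\big).$$
With $D$ as in Lemma 3, (3) gives $|\psi(z_1,z_2)|\le CL\,D(z_1)$ and $D\le CL$. Let $X$ have the law of $Z_1$ given $W=1$. Then $u(x)=\mathbb E[o(X)\mid X\le x]$ for the bounded function
$$o(z)=\mathbb P(W=0\mid Z_1=z)/\mathbb P(W=1\mid Z_1=z).$$
After rescaling $o$, Lemma 3 gives $\mathbb E[W\psi^2]\le CL^3\,\mathbb ED(X)\le CL^4e^{-c\sqrt d}$.

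Combining the terms,
$$\mathbb E(\hat\theta-\theta)^2\le C\Big(\frac{L^4e^{-c\sqrt d}}n+\frac{L^2}n+\frac{L^4}{n^2}\Big).$$
Decrease $c$ so that $e^{c\sqrt d}\le L$. For $n\ge L$, the first term dominates. For $n<L$, the bound in (b) is trivial, because the error is at most one. ∎

## E Proof of Theorem 4

**Upper bound.** Round each coordinate up to the grid $\{1/q,\dots,1\}$. Lower orthants for the rounded variables are lower orthants for the original ones, so Assumptions 1 and 2 are preserved. The parameter changes by at most $2d/q$. Theorem 2(a) bounds the risk by $C(q^{-2}+(2q)^{\kappa d}/n)$. Take $q=1+\lceil n^{1/(\kappa d+2)}\rceil$.

**Lower bound.** Split the $d$ coordinates into $r$ nonempty blocks of size at most $r$. Let $I\subset\{0,\dots,q-1\}^d$ consist of the points whose sum in every block is at most $q-2$. This lower set is generated by the points supported on a single block and having sum $q-1$. There are at most $rq^r$ of them.

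The indicator $\chi$ is a product over blocks, and so is $\partial\chi$. If every block of $z$ has sum $q-1$, each factor equals $-1$, and $|\partial\chi(z)|=1$. A block of size $b$ has $\binom{q+b-2}{b-1}\ge q^{b-1}/(b-1)!$ such configurations. Since $\chi(\top)=0$, the set $E=\{\partial\chi>0\}$ has
$$T=\|\partial\chi\|_1/2\ge cq^{d-r}.$$

As $L\le(2q)^d$, we may take $M=Cq^r$ and have $T\ge L/M$. Then $\tau\ge cq^{d-3r}$. The condition $d\ge43$ implies $d>6r$, so $\tau^2\ge L$ and $\tau\ge K$ for large $q$. Choose
$$q=\big\lceil Cn^{1/(\kappa(d-3r))}\big\rceil$$
with $C$ large enough that these inequalities hold and $\tau^\kappa\ge n$. Lemma 1(b) gives $R_n(E)\ge c$.

Embed the grid in $[0,1]^d$ by $x\mapsto x/q$, which preserves both assumptions. The function $q^{-1}1_{E\times E}$ is 1-Lipschitz on the embedded grid, and it extends to a 1-Lipschitz function on $[0,1]^{2d}$ with values in $[0,1]$. The minimax risk of this moment is at least $c/q^2$. ∎

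## F Proof of Proposition 1

Write $f=\partial F$, $\alpha=\partial A$, and $k=k_1+k_2$, so that $f=\alpha/G(k)$. Normalize $k_2(0)=0$. Since $k\in G^{-1}(J)$ everywhere, $k_1$ and $k_2$ are then bounded by a constant.

For two laws in the model, distinguished by a tilde, let
$$\Delta=\|\alpha-\tilde\alpha\|_1+\|f_1-\tilde f_1\|_1+\|f_2-\tilde f_2\|_1\le6.$$
Because $k-\tilde k$ is additive with bounded components, $|\sum(f-\tilde f)(k-\tilde k)|\le C\Delta$. Moreover,
$$f-\tilde f=\alpha\Big(\frac1{G(k)}-\frac1{G(\tilde k)}\Big)+\frac{\alpha-\tilde\alpha}{G(\tilde k)}.$$
On $G^{-1}(J)$ we have $-C\le(1/G)'\le-c$. Multiplying the last display by $k-\tilde k$ and summing therefore gives $\sum\alpha(k-\tilde k)^2\le C\Delta$. The same display and the Cauchy–Schwarz inequality then give
$$\|f-\tilde f\|_1^2\le C\Delta.$$

The model is compact, so we can choose a member that minimizes the distance $\Delta$ to the empirical versions of $(\alpha,f_1,f_2)$. Its distance to the truth is at most twice that of the empirical versions. These have at most $q^{2d}$ cells each, so the expected distance is at most $Cq^d/\sqrt n$. Integrating $m$ against the chosen member gives mean squared error at most $Cq^d/\sqrt n$. ∎
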